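# Quantitative central limit theorems for recurrent Gaussian neural networks, uniformly in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative central limit theorems (QCLTs) bound the distance between a Gaussian neural network (NN) of width $n$ and a Gaussian process. For architectures that reuse their weights, the available QCLTs concern a fixed number of steps. We remove this restriction for recurrent NNs with bounded smooth activations, fading memory, arbitrary bounded inputs and any fixed positive amount of noise. The class allows arbitrary weight sharing, and contains stacked, leaky, convolutional and gated networks. With no further assumption, we show that the hidden units are asymptotically Gaussian, with the network's own empirical kernel as covariance, uniformly over all times. If the deterministic infinite-width recursion is stable, the output is within $C/n$ in total variation of the Gaussian law with the same covariance, and within $C/\sqrt n$ of its infinite-width limit, with $C$ independent of time. The rate $1/n$ is optimal. For the classical $\tanh$ network, stability holds at every gain, including the chaotic phase.

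## 1. Introduction

Fix $n,d,B\ge1$ and $\sigma>0$, and take the following independent objects: i) $n\times n$ matrices $W^{(1)},\dots,W^{(B)}$ (recurrent weights) with i.i.d. $\mathcal N(0,1/n)$ entries; ii) an $n\times d$ matrix $U$ (input weights) and a vector $w\in\mathbb R^n$ (readout) with i.i.d. $\mathcal N(0,1)$ entries; iii) standard Gaussian vectors $\xi_1,\xi_2,\dots\in\mathbb R^n$ (noise). A recurrent Gaussian NN is the infinite sequence of *lines*
$$
y_t=\tau_t(h_{t-1},\dots,h_1,0,0,\dots),\qquad h_t=W_ty_t+Ux_t+\sigma\xi_t,\qquad F_t=\frac{w\cdot y_t}{\sqrt n}.\tag{1}
$$
Here $x_t\in\mathbb R^d$ is the input, $W_t$ is one of the $B$ matrices, and the activation $\tau_t$ acts on each neuron separately. A constant input coordinate supplies a bias. The deterministic sequence of inputs, activations and matrix labels is called the *program*. The noise may equally be read as a one-hot encoding of the position, fed through Gaussian weights.

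Set $e_{st}=1$ if lines $s$ and $t$ use the same matrix, and $e_{st}=0$ otherwise. Let $\mathbb E_Q$ denote expectation when the history of one neuron has law $\mathcal N(0,Q)$. Every finite part of (1) is a tensor program in the sense of Yang (2019). As $n\to\infty$, finitely many outputs therefore converge to a centred Gaussian vector with covariance $K_{st}=\mathbb E_Q[\tau_s\tau_t]$, where $Q$ solves the recursion
$$
Q=\Psi(Q),\qquad \Psi(Q)_{st}=\sigma^2\mathbf 1_{s=t}+x_s\cdot x_t+e_{st}\,\mathbb E_Q[\tau_s\tau_t].\tag{2}
$$

For feed-forward NNs, Basteri and Trevisan (2024) obtained the rate $n^{-1/2}$, and Favaro et al. (2025) and Trevisan (2023) the optimal rate $n^{-1}$. Bordino et al. (2024) proposed the second-order Poincaré inequalities originating with Chatterjee (2009) as a method that does not depend on the architecture, and raised the problem of QCLTs for other architectures. Agazzi et al. (2026) proved the Wasserstein rate $n^{-1/2}$ for Lipschitz tensor programs, and Mosig García (2026) added backward passes. Their constants depend on the number of lines.

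A recurrent NN, however, may run for far more steps than it has neurons. Its long-time behaviour is usually predicted from (2), following Sompolinsky et al. (1988) and, for the noisy discrete-time network, Molgedey et al. (1992). The rigorous derivations of Ben Arous and Guionnet (1995), Moynot and Samuelides (2002) and Cabana and Touboul (2013) hold on bounded time intervals. For related iterations, Gaussian conditioning reaches horizons that grow with $n$ (Rush and Venkataramanan, 2018; Li and Wei, 2022), but after $n$ steps no unexplored direction of the matrix remains. The question is not merely technical: Seleznova (2026) shows that infinite-width predictions for critical linear recurrences break down after order $\sqrt n$ steps.

### 1.1 Our contributions

We prove three results, all uniform over $t\in\mathbb N$.

i) For every architecture with fading memory, the neurons are asymptotically Gaussian and the empirical kernel solves (2) up to $o(1)$ (Theorem 4).

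ii) If the recursion (2) is stable, then any non-degenerate block $F$ of nearby outputs satisfies
$$
d_{TV}\big(F,\mathcal N(0,\operatorname{Cov}F)\big)\lesssim n^{-1},\qquad d_{TV}\big(F,\mathcal N(0,K)\big)\lesssim n^{-1/2}
$$
(Theorem 5). The first comparison, with matching covariance, is the one studied by Bordino et al. (2024). The stability assumption cannot be omitted.

iii) For the classical network with a sigmoidal activation, stability holds for every gain, noise level and bounded input sequence, and the rate $n^{-1}$ is attained at every time (Theorem 3).

Nothing is assumed about contraction of the network itself. In the chaotic phase its gradients are expected to grow exponentially with $t$, which rules out a direct use of Poincaré inequalities. We estimate instead the gradient and Hessian of a system that predicts the noise-averaged state for *fixed* weights. This system extends the mean-field equations of Mézard and Sakellariou (2011). The main step shows that, under stability, it contracts from every initial state, including states chosen after seeing the weights.

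### 1.2 Organization of the paper

Section 2 collects Gaussian tools. Section 3 treats the classical recurrent NN, and Section 4 general architectures. Section 5 lists what remains open. The main proofs are given in the appendices.

## 2. Preliminaries on Gaussian conditioning and Gaussian mixtures

For $v\in\mathbb R^n$, let $|v|$ be the Euclidean norm, $\|v\|_n=|v|/\sqrt n$ and $\langle v\rangle=n^{-1}\sum_iv_i$. Vectors are multiplied entrywise, and are identified with diagonal matrices when convenient. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\succeq$ is the positive semidefinite order. Intervals of lines consist of integers.

For $G\sim\mathcal N(0,\Delta)$ and smooth bounded $f,f'$, we use the standard inequalities
$$
(\mathbb E\nabla f)^\top\Delta\,(\mathbb E\nabla f)\le\operatorname{Var}f(G)\le\mathbb E[\nabla f^\top\Delta\nabla f],\qquad
|\operatorname{Cov}(f(G),f'(G))|\le\sum_{a,b}|\Delta_{ab}|\,\|\partial_af\|_\infty\|\partial_bf'\|_\infty .\tag{3}
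$$
The derivative of $\mathbb Ef(G)$ in a direction $\dot\Delta$ is $\frac12\sum_{a,b}\dot\Delta_{ab}\mathbb E\,\partial_a\partial_bf(G)$. We also use Gaussian concentration, and the following form of the conditioning technique (Bolthausen, 2014; Yang, 2019).

**Lemma 1.** *Consider $k\le n$ successive products $W^{(l_j)}v_j$, called queries, with deterministic labels $l_j$. There is an $n\times(d+k)$ standard Gaussian matrix $Z$, obtained from $U$ by appending one column per query, such that*
$$
W^{(l_j)}v_j=Z\alpha_j,\qquad \alpha_i\cdot\alpha_j=\mathbf 1_{l_i=l_j}\langle v_iv_j\rangle,
$$
*and the first $d$ coordinates of $\alpha_j$ vanish. Each $v_j$ may depend on the earlier columns and on variables independent of the weights. The matrix $Z$ is independent of those variables.*

*Proof.* Orthonormalize the $v_j$ separately for each label, choosing any new orthogonal direction when a query is redundant. If $o_j$ is the resulting unit vector, append $\sqrt n\,W^{(l_j)}o_j$. Given the past, this column is standard Gaussian. ∎

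The next lemma is the mechanism behind the rate $n^{-1}$ in Favaro et al. (2025), Trevisan (2023) and Celli and Peccati (2025).

**Lemma 2.** *Let $F$ be conditionally $\mathcal N(0,\hat K)$, with $\bar K=\mathbb E\hat K\succeq\kappa\,\mathrm{Id}$ and $\kappa>0$. Then*
$$
d_{TV}(F,\mathcal N(0,\bar K))\le C\kappa^{-2}\,\mathbb E\|\hat K-\bar K\|_F^2 .
$$
*If $F$ is scalar and $\hat K\le A^2$, the distance is at least $\frac1{16}e^{-A^2/2}\operatorname{Var}\hat K$.*

*Proof.* Reduce to $\bar K=\mathrm{Id}$ and write $\hat K=\mathrm{Id}+E$. The first-order term of the conditional density is the standard Gaussian density times $\frac12(z^\top Ez-\operatorname{tr}E)$, and its average over $E$ is zero. The remainder has $L^1$ norm at most $C\|E\|_F^2$. This follows from Taylor's formula if $\|E\|_F\le1/2$, and from the bound $2+\|E\|_F$ otherwise. For the lower bound, use $\mathbb E\cos F=\mathbb Ee^{-\hat K/2}$ and strong convexity. ∎

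## 3. QCLTs for simple recurrent NNs

We begin with one matrix and no memory:
$$
h_0=0,\qquad h_t=W\phi(h_{t-1})+Ux_t+\sigma\xi_t,\qquad F_t=n^{-1/2}\,w\cdot\phi(h_{t-1}).\tag{4}
$$
Let $V(q)=\mathbb E\,\phi(\sqrt qN)^2$, with $N\sim\mathcal N(0,1)$.

**Theorem 3.** *Let $\phi$ be smooth and non-constant, and bounded together with its first six derivatives. Assume that $|qV'(q)|\le V(q)$ for $q>0$, and that $|x_t|\le A$ for all $t$. For every $p\ge1$ there is $C=C(\phi,\sigma,d,A,p)$ such that, for all $n\ge1$ and all $t>p$, the vector $F=(F_s)_{s\in S}$ with $S=(t-p,t]$ satisfies*
$$
\frac1{Cn}\le d_{TV}\big(F,\mathcal N(0,\operatorname{Cov}F)\big)\le\frac Cn,\qquad d_{TV}\big(F,\mathcal N(0,K_S)\big)\le\frac C{\sqrt n},
$$
*where $K_S=(K_{rs})_{r,s\in S}$.*

Theorem 3 is proved in Appendix F. The condition on $V$ follows from $|z\phi'(z)|\le|\phi(z)|$, and is unaffected by multiplying $\phi$ by a gain. It thus covers $\phi=g\tanh$ for every $g>0$, including the large gains at which Molgedey et al. (1992) find a positive Lyapunov exponent. For constant inputs, (4) is a uniformly ergodic Markov chain given the weights. The theorem then applies to its stationary state, and the limits $n\to\infty$ and $t\to\infty$ commute.

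Some condition on $V$ is needed. Take $\phi=g\tanh^3$ with $V(1)\ge1$, a small $\sigma$, and $x_t=0$ for $t\ge2$. If $x_1=0$, then $K_{tt}$ stays near zero. If $|x_1|=1$, then $K_{tt}\ge1$ for all $t\ge2$. At finite width the two networks have the same long-time law, so a time-uniform limit theorem fails for at least one of them.

## 4. QCLTs for general recurrent NNs

**Assumption A (fading memory).** There are $A\ge1$ and $\rho\in(0,1)$ such that $|x_t|\le A$ and the following holds. The $\tau_t$ belong to a finite list of smooth functions $\tau$ of finitely supported sequences $(z_1,z_2,\dots)$. For $0\le k\le6$, the derivative $\partial^k\tau/\partial z_{j_1}\cdots\partial z_{j_k}$ is bounded by $A\rho^{j_1+\dots+j_k}$, and it changes by at most $A\rho^{j+j_1+\dots+j_k}$ when $z_j,z_{j+1},\dots$ are modified arbitrarily.

By the *architecture* we mean this list together with $A,\rho,\sigma,d,B$. One time step may occupy several lines. With $\tanh$ and logistic nonlinearities and arbitrary gains, Assumption A covers:

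- stacked and convolutional recurrent NNs, and several input sequences run through the same weights;
- leaky NNs, for which $\tau(z)=g\sum_j\rho_0^{\,j}\tanh z_j$ with $\rho_0<1$;
- LSTM and GRU cells whose forget gate is capped at some $\rho_0<1$, with one line per gate.

In the last two cases, unrolling the cell shows that the influence of a line decays geometrically with its age.

An *observable* is a function $f$ satisfying the bounds of Assumption A for $k\le4$, with any constant in place of $A$. We write $f_t(h)=f(h_{t-1},\dots,h_1,0,\dots)$. The empirical kernel is
$$
\hat Q_{st}=\sigma^2\mathbf 1_{s=t}+x_s\cdot x_t+e_{st}\langle y_sy_t\rangle .
$$

**Theorem 4.** *Under Assumption A, for every observable $f$,*
$$
\lim_{n\to\infty}\ \sup_{t\ge1}\ \mathbb E\,\big|\langle f_t(h)\rangle-\mathbb E_{\hat Q}f_t\big|=0,
$$
*uniformly over all programs with the given architecture.*

Theorem 4 is proved in Appendix D. Applied to products of activations, it shows that $\hat Q=\Psi(\hat Q)+o(1)$ at any fixed distance from the diagonal. This holds even if (2) has several attractors. To pass from $\hat Q$ to $Q$ we need a property of (2) alone, in which the width does not appear.

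**Assumption S (stability).** There are $L_0<\infty$ and $\lambda_0<1$ such that, for all $0\le t_0<t$, every $t\times t$ matrix $Q'\succeq0$ and all $r,s\in(t_0,t]$,
$$
|Q'_{rs}-Q_{rs}|\le L_0\Big(\max_{a,b>t_0}|Q'_{ab}-\Psi(Q')_{ab}|+\lambda_0^{\,r\wedge s-t_0}\max_{a\wedge b\le t_0}|Q'_{ab}-Q_{ab}|\Big).
$$
An empty maximum is zero. In words, the recursion forgets its past and does not accumulate errors.

**Theorem 5.** *Under Assumptions A and S, every observable $f$ satisfies*
$$
\sup_{t\ge1}\ \mathbb E\big(\langle f_t(h)\rangle-\mathbb E_Qf_t\big)^2\le\frac Cn.\tag{5}
$$
*If $S\subset(t-p,t]$ and $K_S\succeq\kappa\,\mathrm{Id}$ with $\kappa>0$, then $F=(F_s)_{s\in S}$ satisfies*
$$
d_{TV}\big(F,\mathcal N(0,\operatorname{Cov}F)\big)\le\frac Cn,\qquad d_{TV}\big(F,\mathcal N(0,K_S)\big)\le\frac C{\sqrt n}.\tag{6}
$$
*The constants depend only on the architecture, on $(L_0,\lambda_0)$, and on $f$ or $(p,\kappa)$.*

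Theorem 5 is proved in Appendix E. The two proofs rest on the following steps.

1. We introduce *orbits*, which track a mean for each neuron and one common noise covariance. As this covariance is bounded, every orbit damps generic perturbations (Appendix A).
2. A Hessian estimate, uniform over all orbits, shows that orbits predict the noisy network (Appendix B).
3. Every orbit nearly returns to an earlier state. Closing it into a loop eliminates the initial state, and a first-moment bound then shows that it is Gaussian, together with its bounded tangent vectors (Appendix C).
4. Assumption S forces these tangent vectors to decay, which makes step 2 uniform in time.

## 5. Discussion

For the NNs considered here, the validity of the Gaussian approximation over an infinite horizon reduces to a property of the infinite-width recursion. We verified this property at all gains for the classical network. For leaky or gated cells at large gain it remains a deterministic problem, although Theorem 4 applies to them regardless.

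Three questions are left open. First, the constants depend on $\sigma>0$, and we make no claim for noiseless networks. Second, unbounded or non-smooth activations such as the ReLU are excluded, whereas the fixed-length results of Agazzi et al. (2026) allow them. Third, we expect the second bound in (6) to improve to $n^{-1}$. This would follow from $\operatorname{Cov}F-K_S=O(n^{-1})$, while (5) gives only $O(n^{-1/2})$.

## Appendix A. Mean-field orbits

**Conventions.** The constants $C$ and $\lambda\in[\rho,1)$ may increase from one occurrence to the next. They depend on the architecture and on the observable, and further dependence is stated or shown by a subscript. An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-\gamma n}$ for $n\ge n_0$. Here $\gamma>0$ and $n_0$ may depend on the fixed parameters of the statement, but not on the program or on the position of the lines. We take $n$ large, and work on the event $\max_l\|W^{(l)}\|\le3$, $\|U\|\le2\sqrt n$, which holds w.o.p. The symbol $\partial_a$ denotes the derivative in the argument occupied by line $a$.

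Duhamel's formula and induction give the following perturbation principle.

**(P)** Suppose that the recursion $X_t=\sum_{b<t}\mathcal A_{tb}X_b+R_t$ has Green function bounded by $L\lambda^{t-b}$. Change each $\mathcal A_{tb}$ by at most $\varepsilon_0\lambda^{t-b}$, with $\varepsilon_0=\varepsilon_0(L,\lambda)$ small. Then the new Green function is bounded by $2L\lambda^{(t-b)/2}$.

### A.1 Definition

Given $\omega_t\in\mathbb R^n$ and $\nu_t\in[0,\sigma^2]$, define the *orbit* $(u,\Delta)$ line by line:
$$
u_t=W_tm_t+Ux_t+\omega_t,\qquad m_t=\overline{\tau_t},\qquad \Delta_{st}=\nu_t\mathbf 1_{s=t}+e_{st}\big\langle\overline{\tau_s\tau_t}-\overline{\tau_s}\,\overline{\tau_t}\big\rangle.\tag{7}
$$
Here $\bar f\in\mathbb R^n$ has entries $\mathbb Ef(u_{\cdot,i}+G)$, with $G\sim\mathcal N(0,\Delta)$. By induction, $\Delta\succeq0$ and its entries are bounded. We put
$$
D_{ta}=\overline{\partial_a\tau_t},\qquad \Sigma_{st}=e_{st}\langle m_sm_t\rangle+x_s\cdot x_t .
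$$
Think of $\omega_t$ as the revealed noise and of $\nu_t$ as the hidden variance. If $\nu=0$ and $\omega=\sigma\xi$, then $\Delta=0$ and $u=h$. An orbit

- is *noisy* on an interval if $\nu_t\ge\sigma^2/2$ there;
- is *free* on an interval if $\nu_t=\sigma^2$ and $\omega_t=0$ there;
- *starts at* $t_0$ if $\nu_t=0$ for $t<t_0$ and it is free on $(t_0,\infty)$.

All remaining data are arbitrary, and may depend on the weights.

### A.2 Generic perturbations decay

Let $D_{ta}$, $a<t$, be elements of a Hilbert space with $\|D_{ta}\|\le A\rho^{t-a}$. For an orbit, the space is $(\mathbb R^n,\|\cdot\|_n)$. Let $d_{ta}$ be the tensor product of $D_{ta}$ with the basis vector of $\mathbb R^B$ that labels $W_t$. Define a map on matrices, and elements of the tensor algebra, by
$$
\chi[\Gamma]_{st}=\sum_{a,b}(d_{sa},d_{tb})\,\Gamma_{ab},\qquad g_{ta}=\mathbf 1_{t=a}+\sum_{a\le c<t}d_{tc}\otimes g_{ca}.
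$$
The map $\chi$ preserves $\succeq$ and is nilpotent on any finite set of lines. Tensors of different degrees being orthogonal, the solution of $\Gamma=\chi[\Gamma]+R$ is
$$
\Gamma_{st}=\sum_{a,b}(g_{sa},g_{tb})R_{ab}.\tag{8}
$$
Let $\|g\|_*$ be the sum of the norms of the homogeneous components of $g$. This norm is submultiplicative, and $\|g_{ta}\|\le\|g_{ta}\|_*\le\sqrt{t-a+1}\,\|g_{ta}\|$.

**Lemma 6.** *Let $I=(t_0,t_1]$. Suppose that some $\Delta\succeq0$ with bounded entries satisfies $\Delta-\chi[\Delta]\succeq\frac{\sigma^2}2\operatorname{diag}(\mathbf 1_I)$. Then $\|g_{ta}\|_*\le C\lambda^{t-a}$ for $t_0\le a\le t\le t_1$. If $\Gamma$ has bounded entries and $\Gamma=\chi[\Gamma]+R$ on $I^2$, then*
$$
|\Gamma_{st}|\le C\sum_{t_0<a\le s,\ t_0<b\le t}\lambda^{s-a}\lambda^{t-b}|R_{ab}|+C\lambda^{s\wedge t-t_0},\qquad s,t\in I.\tag{9}
$$
*The same bound holds for $s=t$ if $0\preceq\Gamma\preceq\chi[\Gamma]+R$ on $I^2$.*

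By the first inequality in (3), the hypothesis holds for every orbit that is noisy on $I$.

*Proof.* We adapt the argument of Datko (1972). By (8) and positivity, $\sum_{a\in I}\|g_{ta}\|^2\le2\Delta_{tt}/\sigma^2$.

Give sequences $(v_c)_{c\le r}$ of tensors the norm $\sum_c\rho^{r-c}\|v_c\|_*$, and extend them by $v_s=\sum_{c<s}d_{sc}\otimes v_c$ for $s>r$. Let $\theta(t,r)$ be the norm of the extension map from $r$ to $t$. It is submultiplicative, and $\theta(r+1,r)\le C$. Since $v_s=\sum_{r<b\le s}\sum_{c\le r}g_{sb}\otimes d_{bc}\otimes v_c$,
$$
\theta(t,r)\le\rho^{t-r}+A\sqrt{t-r}\sum_{r<b\le s\le t}\rho^{t-s}\rho^{b-r}\|g_{sb}\|.
$$
By Cauchy–Schwarz, $\sum_{k=1}^{t-t_0}\theta(t,t-k)^2/k\le C$.

Let $[r,r+M]\subset[t_0,t_1]$, and average this bound over $t\in[r+k_0,r+M]$. The harmonic series diverges. So, for a large constant $k_0$, there is $k\le k_0$ for which $\theta(t,t-k)^2$ has average at most $1/4$. The same holds on some residue class modulo $k$. The arithmetic–geometric mean inequality along this class gives
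$$
\theta(r+M,r)\le C^{2k_0}\,2^{2-M/k_0}\le1/2
$$
for a large constant $M$. Hence $\|g_{ta}\|_*\le\theta(t,a)\le C\lambda^{t-a}$.

Finally, the entries of $\Gamma$ outside $I^2$ contribute $O(\rho^{a\wedge b-t_0})$ to $\chi[\Gamma]_{ab}$. Add them to $R$ and apply (8) on $I$, using positivity in the case of an inequality. ∎

**Lemma 7.** *If an orbit starts at some $t_0$, then $|\Delta_{st}|\le C\lambda^{|t-s|}$ for all $s,t$.*

*Proof.* Rows of $\Delta$ before $t_0$ vanish, so let $t_0\le s<t$. We split $\Delta=\Gamma+\Delta'$ line by line, writing $G=G_1+G_2$ with independent terms of covariances $\Gamma$ and $\Delta'$. In (7), assign to $\Delta'$ the variances $\nu_r$ with $r>s$ and the expected conditional covariances given $G_1$. Assign to $\Gamma$ the other variances and the covariances of the conditional expectations. Both matrices are positive semidefinite, and the rows of $\Delta'$ up to $s$ vanish.

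Form $\chi$ from the random vectors $\mathbb E[\partial_a\tau_r\mid G_1]$, regarded as elements of an $L^2$ space. By (3), $\Delta'$ satisfies the hypothesis of Lemma 6 on $(s,t]$, and $\Gamma\preceq\chi[\Gamma]$ there. Thus $\Gamma_{tt}\le C\lambda^{t-s}$, and $|\Delta_{st}|=|\Gamma_{st}|\le C\,\Gamma_{tt}^{1/2}$. ∎

### A.3 The linearized equations

For $X=(\dot u,\dot\Delta)$, with $\dot\Delta$ symmetric, the variation of $\bar f$ is
$$
\dot f=\sum_a\overline{\partial_af}\,\dot u_a+\frac12\sum_{a,b}\overline{\partial_a\partial_bf}\,\dot\Delta_{ab}.
$$
We write $\dot m_t$ when $f=\tau_t$. Let $X_t=(\dot u_t,(\dot\Delta_{st})_{s\le t})$, with norm $|X_t|=\max(\|\dot u_t\|_n,\max_s|\dot\Delta_{st}|)$, and let $\|X\|=\max_t|X_t|$. Linearizing (7) gives a system $X=\mathcal AX+R$, where $\|\mathcal A\|\le C$ and $(\mathcal AX)_t$ depends only on the $X_b$ with $b<t$. The orbit is *$(L,\lambda)$-contracting* on an interval if the Green function of this system is bounded there by $L\lambda^{t-b}$. On an interval of length $T$, every orbit is contracting with $L=C_T$.

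Now let the orbit start at $t_0$. We then restrict the system to the invariant subspace of arrays supported on indices $\ge t_0$. A derivative in $(u,\Delta)$ of $\overline{\tau_s\tau_t}-\overline{\tau_s}\,\overline{\tau_t}$, of order one or two, is a sum of terms of two types:

- covariances under $G$ between derivatives of $\tau_s$ and of $\tau_t$, which carry an extra factor $\lambda^{|t-s|}$ by (3) and Lemma 7;
- products of averages in which both activations are differentiated.

Consequently, for $s\le t$,
$$
\text{the derivatives whose largest index is }b\text{ have total size at most }C\lambda^{t-b}.\tag{10}
$$
At first order, the terms of the second type add up to $\chi[\dot\Delta]$. Therefore
$$
\|\mathcal A_{tb}\|\le C\lambda^{t-b},\qquad (\mathcal AX)^\Delta_{st}=\chi[\dot\Delta]_{st}+O(\lambda^{|t-s|}\|X\|).\tag{11}
$$

## Appendix B. Gradient and Hessian of an orbit

Call an array $(D_{rc})_{a\le c<r\le t}$ of vectors *admissible* if $\|D_{rc}\|_\infty\le(A+1)\rho^{r-c}$ and $\|g_{rc}\|_*\le C\lambda^{r-c}$. By Lemma 6 and (P), we may fix these constants so that an array is admissible whenever it is entrywise within $\varepsilon_0\rho^{r-c}$ of the array of an orbit noisy on $(a,t]$. Define $n\times n$ matrices by
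$$
M_{sc}=\mathbf 1_{s=c}\mathrm{Id}+W_s\sum_{c\le b<s}D_{sb}M_{bc}.
$$

**Lemma 8.** *Let $D,D'$ be deterministic admissible arrays, with $k=t-a+1\le\log^2n$. Primes refer to $D'$.*

*i) W.o.p., $\|M_{sc}\|\le C\lambda^{s-c}$ for all $a\le c\le s\le t$. The exponent $\gamma$ depends only on the architecture.*

*ii) For each $s\in[a,t]$, with probability at least $3/4$,*
$$
\big|\operatorname{diag}(M_{sa}M'^{\top}_{ta})-(g_{sa},g'_{ta})\mathbf 1\big|\le C\sqrt k\,\lambda^{t-a}.
$$

*Proof.* Fix a unit vector $v$, and put $p_c=M_{sc}^\top v$ and $p'_c=M'^\top_{tc}v$. Then
$$
p_c=\mathbf 1_{c=s}v+\sum_{b>c}D_{bc}W_b^\top p_b,
$$
and similarly for $p'$. Apply Lemma 1 to these at most $2k$ queries to the transposed matrices. Let $\eta$ be the largest of the numbers $\|Z^\top EZ/n-\langle E\rangle\mathrm{Id}\|$ and $|Z^\top Ev|/\sqrt n$. Here $E$ ranges over the $O(k^4)$ products of one or two of the bounded diagonal matrices $\rho^{c-b}D_{bc}$ and $\rho^{c-b}D'_{bc}$. Bernstein's inequality and a net of the sphere in dimension $O(k)$ give $\mathbb E\eta^2\le Ck/n$. They also give $\eta\le\varepsilon$ w.o.p., for any fixed $\varepsilon>0$.

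Expanding the inner product,
$$
p_c\cdot p'_{c'}=\mathbf 1_{c=s}\mathbf 1_{c'=t}+\sum_{b,b'}(d_{bc},d'_{b'c'})\,p_b\cdot p'_{b'}+R_{cc'},
$$
where $|R_{cc'}|\le C\eta\sum_{b\ge c,\,b'\ge c'}\rho^{b-c}\rho^{b'-c'}|p_b||p'_{b'}|$. This is the adjoint of the equation solved by (8), so
$$
p_c\cdot p'_{c'}=(g_{sc},g'_{tc'})+\sum_{b,b'}(g_{bc},g'_{b'c'})R_{bb'}.
$$
The same identity holds for the pairs $(p,p)$ and $(p',p')$. Take $\lambda$ strictly larger than $\rho$ and than the rate in the definition of admissibility. Then $\mu=\max_c\lambda^{c-s}|p_c|$ satisfies $\mu^2\le C+C\eta\mu^2$. For small $\eta$ we obtain $|p_c|\le C\lambda^{s-c}$, likewise $|p'_c|\le C\lambda^{t-c}$, and hence
$$
|p_a\cdot p'_a-(g_{sa},g'_{ta})|\le C\eta\lambda^{t-a}.
$$
Summing the squares over the coordinate vectors $v$ and using Markov's inequality proves ii).

For i), each $v$ violates $|M_{sc}^\top v|\le C\lambda^{s-c}$ with probability at most $e^{-\gamma n}$. If $\|M_{sc}\|>C\lambda^{s-c}/\delta$, the bound fails on a whole cap $\{|v\cdot v_0|\ge\delta\}$. For small fixed $\delta$, this cap has spherical measure at least $e^{-\gamma n/2}$. Fubini's theorem and a union bound over $(s,c)$ conclude. ∎

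Put $J_{sa}=\partial u_s/\partial\omega_a$, and let $\mathcal L_a=\frac12\sum_i\partial^2/\partial\omega_{a,i}^2-\partial/\partial\nu_a$. In the next two lemmas we fix $a\le t$ with $k=t-a+1\le\log^2n$, and consider one of two classes.

**(I)** All orbits that are noisy on $(a,t]$, where $t-a\le T$. Constants may depend on $T$.

**(II)** All orbits that start at some $t_0\le a$ and are $(L,\lambda_1)$-contracting on $[t_0,t]$. Constants may depend on $(L,\lambda_1)$.

In both cases, with $\nabla$ the gradient in $\omega_a$,
$$
\|J_{sa}\|\le C\lambda^{s-a},\qquad |\nabla\Delta_{bc}|\le C\lambda^{b\vee c-a}/\sqrt n.\tag{12}
$$

**Lemma 9.** *W.o.p., simultaneously for all orbits in the class and all $a\le s\le r\le t$,*
$$
\big|\operatorname{diag}(J_{sa}J_{ra}^\top)-(g_{sa},g_{ra})\mathbf 1\big|\le C\lambda^{r-a}.
$$

*Proof.* It suffices to treat $r=t$ and one value of $s$. Round every entry of $D_{bc}$, $a\le c<b\le t$, to the grid $\varepsilon_0\rho^{b-c}\mathbb Z$, independently and without bias. Do this twice, independently, obtaining $D'$ and $D''$. Let $J'$ and $J''$ solve the linearized system with these arrays in place of $D$ in the terms $W_bD_{bc}\dot u_c$. For small $\varepsilon_0$, the arrays are admissible and (12) persists, by (P).

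Each term of a Green function uses a given pair $(b,c)$ at most once. So the averages of $J'_{sa}J''^\top_{ta}$ and $(g'_{sa},g''_{ta})$ over the rounding are $J_{sa}J_{ta}^\top$ and $(g_{sa},g_{ta})$. It is therefore enough to prove the bound for each outcome of the rounding.

There are at most $e^{Cnk^2}$ pairs of admissible grid arrays. For each pair, the weights satisfying both conclusions of Lemma 8 form a set of probability at least $1/2$. By Gaussian concentration and a union bound, w.o.p. the actual weights are within Frobenius distance $Ck$ of every one of these sets. Choose such nearby weights $\tilde W$ for $(D',D'')$, and form $M',M''$ with them. Then
$$
J'_{ba}=\mathbf 1_{b=a}\mathrm{Id}+\tilde W_b\sum_cD'_{bc}J'_{ca}+E_b,
$$
$$
E_b=(W_b-\tilde W_b)\sum_cD'_{bc}J'_{ca}+\frac12W_b\sum_{c,c'}\overline{\partial_c\partial_{c'}\tau_b}\,(\nabla'\Delta_{cc'})^\top,
$$
where $\nabla'\Delta$ is the $\Delta$-component of the rounded solution. By (12), $\|E_b\|_F\le Ck\lambda^{b-a}$. Hence
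$$
\|J'_{sa}-M'_{sa}\|_F=\Big\|\sum_bM'_{sb}E_b\Big\|_F\le Ck^2\lambda^{s-a},
$$
and similarly for $J''$. The Euclidean norm of a diagonal is at most the Frobenius norm, so Lemma 8 gives the bound $Ck^2\lambda^{t-a}$. Increasing $\lambda$ absorbs $k^2$. ∎

**Lemma 10.** *On the event of Lemma 9, for every orbit in the class and every observable $f$,*
$$
\|\partial\overline{f_t}/\partial\omega_a\|\le C\lambda^{t-a},\qquad \|\mathcal L_a\overline{f_t}\|_n\le C\lambda^{t-a}/\sqrt n .
$$
*In case (I), moreover, $\|\partial\overline{f_t}/\partial\omega_a\|_F^2\le Cn\lambda^{t-a}$, with $C,\lambda$ independent of $T$.*

*Proof.* The first bound follows from (12). For the last, Lemma 9 gives $\|J_{ca}\|_F^2/n\le\|g_{ca}\|^2+C_T/\sqrt n$, and the terms involving $\nabla\Delta$ have Frobenius norm at most $C_T$. Now apply Lemma 6, with $n$ large.

For the second bound, put $\Pi_{bc}=(g_{ba},g_{ca})$ and $X=(\mathcal L_au,\ \mathcal L_a\Delta+\Pi)$. For a smooth function $\psi(z,\Delta)$ evaluated at each neuron, the chain rule gives
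$$
\mathcal L_a\psi=\dot\psi+\sum_{b,c}\Pi_{bc}\Big(\frac12\partial_b\partial_c\psi-\frac{\partial\psi}{\partial\Delta_{bc}}\Big)+\mathrm{rem},
$$
where $\dot\psi$ is the variation along $X$. The remainder consists of second derivatives of $\psi$ multiplied by
$$
\operatorname{diag}(J_{ba}J_{ca}^\top)-\Pi_{bc}\mathbf 1,\qquad J_{ba}\nabla\Delta_{cc'},\qquad (\nabla\Delta_{bb'}\cdot\nabla\Delta_{cc'})\mathbf 1 .
$$
By Lemma 9 and (12), each of these vectors has $\|\cdot\|_n$-norm at most $C\lambda^{j-a}/\sqrt n$, where $j$ is its largest index. It vanishes if $j<a$.

For $\psi=\bar f$, the sum over $(b,c)$ vanishes by the heat equation. For $\psi=\overline{\tau_s\tau_r}-\overline{\tau_s}\,\overline{\tau_r}$, it equals $-\sum_{b,c}\Pi_{bc}D_{sb}D_{rc}$. Thus (7) gives
$$
\mathcal L_a\Delta_{sr}=(\mathcal AX)^\Delta_{sr}-\mathbf 1_{s=r=a}-\chi[\Pi]_{sr}+e_{sr}\langle\mathrm{rem}\rangle .
$$
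The two middle terms add up to $-\Pi_{sr}$. Hence $X=\mathcal AX+R$, where $R$ contains only remainders. We have $|R_r|\le C\lambda^{r-a}/\sqrt n$, directly in case (I) and by (10) in case (II). Contraction gives the same bound for $|X_r|$. One more application of the chain rule, to $\overline{f_t}$, finishes the proof. ∎

To *reveal* a variance $\eta^2$ on a free line $a$, let $(\omega_a,\nu_a)=(\mathsf B_\theta,\sigma^2-\theta)$ for $0\le\theta\le\eta^2$, with $\mathsf B$ a Brownian motion in $\mathbb R^n$. Itô's formula reads
$$
d\,\overline{f_t}=\frac{\partial\overline{f_t}}{\partial\omega_a}\,d\mathsf B_\theta+\mathcal L_a\overline{f_t}\,d\theta.\tag{13}
$$
Take the orbit that has $\nu=0$ and $u=h$ up to line $t_0$ and is free afterwards. Revealing all the noise on lines $t_0+1,t_0+2,\dots$ in order turns it into the network. While line $a$ is being revealed, the orbit starts at $a$. If these orbits all lie in class (I), or all in class (II), then Lemma 10 gives
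$$
\mathbb E_\xi\big(\langle f_t(h)\rangle-\langle\overline{f_t}\rangle\big)^2\le C/n,\tag{14}
$$
where the expectation is over the noise only.

## Appendix C. Every orbit becomes Gaussian

### C.1 A first-moment bound

The argument below is related to Kac–Rice counts of equilibria (Wainrib and Touboul, 2013). Small noise takes the place of the determinant.

Fix $s<t\le s+T$, a tolerance $\varepsilon\in(0,1]$ and an integer $\ell\in[0,s]$. A *template* consists of vectors $v_r\in\mathbb R^n$ for $s<r\le t$, and of a matrix $\Delta^\circ\succeq0$ indexed by $(s-\ell,t]$. The matrix is taken from a fixed finite entrywise $\varepsilon\rho^T$-net of the possible values of $\Delta$. There are two kinds of template:

- *open*, with $\varepsilon=1$ and $\ell=0$;
- *closed* at a given $s'\in[s+2\ell,t]$, in which case we set $v_{s-j}=v_{s'-j}$ for $0\le j<\ell$.

Let $f^\circ$ be the Gaussian average $\bar f$ computed from $(v,\Delta^\circ)$, with all arguments up to line $s-\ell$ set to zero. For a fixed template, the vectors $\tau_r^\circ$ are deterministic, and Lemma 1 gives
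$$
W_r\tau_r^\circ+Ux_r=Z\alpha_r,\qquad |\alpha_r|\le C .
$$
The matrix $Z$ depends on the template, but its law does not.

Suppose that an event $\mathcal B$ is attached measurably to each template. It may involve auxiliary variables independent of the weights. Call the family *$\beta$-rare* if $\mathbb P(\mathcal B\mid Z)\le\pi(Z)$ for a single function $\pi\le1$, common to all templates, with $\mathbb E\pi(Z)\le e^{-\beta n}$.

**Lemma 11.** *There is $C_0$, depending only on the architecture, with the following property. Given a $C_0\varepsilon$-rare family, w.o.p. every orbit free on $(s,t]$ has a template whose event does not occur and for which*
$$
\|f^\circ-\bar f\|_n\le C\lambda^{r-s},\qquad f\in\{\tau_r,\ \partial_b\tau_r,\ \partial_b\partial_c\tau_r\},\quad s<r\le t.\tag{15}
$$
*For closed templates we require $\ell\ge C_0\log(1/\varepsilon)$, and we consider only orbits with*
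$$
\|u_{s-j}-u_{s'-j}\|_n\le\varepsilon,\qquad 0\le j<\ell.\tag{16}
$$
*The constants in (15) do not depend on $T,\varepsilon,\ell$.*

*Proof.* Put $\beta=C_0\varepsilon$ and $\eta_r^2=\sigma^2\rho^{r-s}/2$. Let $\varphi_r$ be the density of $\mathcal N(0,\eta_r^2\mathrm{Id})$, and define
$$
\mathcal Z=\sum_{\Delta^\circ}\int\mathbf 1_{\mathcal B}\prod_{s<r\le t}\varphi_r(v_r-W_r\tau_r^\circ-Ux_r)\,dv .
$$

*Upper bound.* Splitting $v_r$ along the range of $Z$ and its orthogonal complement gives
$$
\int\sup_{|\alpha|\le C}\varphi_r(v_r-Z\alpha)\,dv_r\le\big(C_T(1+\|Z\|)\big)^{d+T}.
$$
For each template, the expected integrand is at most $\mathbb E[\pi(Z)\prod_r\sup_\alpha\varphi_r(v_r-Z\alpha)]$, which involves $Z$ only through its law. By Tonelli's theorem and Cauchy–Schwarz, $\mathbb E\mathcal Z\le n^{C_T}e^{-\beta n/2}$. So $\mathcal Z\le e^{-\beta n/4}$ w.o.p.

*Lower bound.* Fix the weights in the event of Lemma 9, case (I), and fix an orbit. Reveal the variance $\eta_r^2$ on each line $r\in(s,t]$. This gives a random orbit $(\tilde u,\tilde\Delta)$ with $\omega_r=\eta_r\zeta_r$, where the $\zeta_r$ are standard Gaussian. Denote its Gaussian averages by $\tilde f$. By (13) and Lemma 10, every observable satisfies
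$$
\mathbb E_\zeta\|\tilde f_r-\overline{f_r}\|_n^2\le C\sum_{s<a\le r}\eta_a^2\lambda^{r-a}+C_T/n\le C\lambda^{r-s}.
$$
The derivatives of $\tau_r$ in (15) are observables multiplied by summable coefficients. So, after increasing $C$ and $\lambda$, Markov's inequality shows that with probability at least $1/2$, for all $r$ and all $f$ in (15),
$$
\|\zeta_r\|_n\le2,\qquad \|\tilde f-\bar f\|_n+\|\tilde u_r-u_r\|_n\le C\lambda^{r-s}.
$$

For such $\zeta$, take $v_r=\tilde u_r$ and take $\Delta^\circ$ nearest to $\tilde\Delta$. Then
$$
\|f^\circ-\tilde f\|_n\le C\varepsilon\rho^{r-s}.
$$
For open templates this is Assumption A. For closed ones we also use $\rho^\ell\le\lambda^\ell\le\varepsilon$ and $\|u_{s-j}-v_{s'-j}\|_n\le\varepsilon+C\lambda^\ell$. In particular, (15) holds.

The vector $\tilde\tau_r$ depends only on the earlier $\tilde u_b$, so $(\tilde u_r)$ has density $\prod_r\varphi_r(v_r-W_r\tilde\tau_r-Ux_r)$. Replacing $\tilde\tau_r$ by $\tau_r^\circ$ lowers the logarithm of this product by at most
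$$
Cn\sum_r\Big(\frac{\varepsilon\rho^{r-s}}{\eta_r}+\frac{\varepsilon^2\rho^{2(r-s)}}{\eta_r^2}\Big)\le C\varepsilon n .
$$
If $\mathcal B$ occurred for all these templates, we would have $\mathcal Z\ge\frac12e^{-C\varepsilon n}$. For large $C_0$, this contradicts the upper bound. ∎

### C.2 Recurrence

**Lemma 12.** *For every $\varepsilon>0$ and $\ell\ge1$ there is $T_1$ such that the following holds w.o.p., for each fixed $s_0$. Every orbit free on $(s_0,s_0+T_1]$ satisfies (16) for some $s\ge s_0+\ell$ and some $s'\in[s+2\ell,s_0+T_1]$.*

*Proof.* We choose a large block length $k\ge2\ell$, then a small $\delta>0$, then $T_1$.

*Step 1: weak regularity.* This step follows the idea of Frieze and Kannan (1999). Consider the activations of a block of $k$ lines, with all earlier arguments set to zero, averaged over Gaussian noise of any bounded covariance. Let $\mathcal T$ be the set of products of two such functions or of their first derivatives, each evaluated on one half of $\mathbb R^{2k}$. The set $\mathcal T$ is bounded, equi-Lipschitz and totally bounded in the uniform norm.

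Call $Z$ *regular* if there is an orthogonal projection $P$ of rank at most $2kM$ such that
$$
\big|\langle\psi(Z\boldsymbol\alpha)\rangle-\mathbb E'\langle\psi(ZP\boldsymbol\alpha+Z'P^\perp\boldsymbol\alpha)\rangle\big|\le C_k\delta\tag{17}
$$
for all $\psi\in\mathcal T$ and all $2k$-tuples $\boldsymbol\alpha$ of vectors of norm at most $C$. Here $\mathbb E'$ averages over an independent copy $Z'$.

We claim that, for some $M=M(k,\delta)$ independent of $T_1$, regularity fails with probability at most $e^{-C_0n}$. We may assume $\|Z\|\le C\sqrt n$. It then suffices to obtain the bound $\delta$ on finite $\delta$-nets, whose sizes do not depend on $n$. If this is impossible, choose $M$ violations in succession, with $P$ each time projecting onto the span of the tuples already chosen. For a fixed sequence of choices and signs, the signed discrepancies of the individual rows form $nM$ bounded martingale differences, with sum at least $nM\delta$. By Azuma's inequality this has probability at most $e^{-nM\delta^2/C}$. A union bound proves the claim.

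By Lemma 11, each orbit therefore has an open template on $(s_0,s_0+T_1]$ with regular $Z$. For large $T_1$, on the second half of the interval we have $\|\tau_r^\circ-m_r\|_n+\|Z\alpha_r-u_r\|_n\le\delta$.

*Step 2: two similar blocks.* Cut the second half into blocks of length $k$. To each block attach its matrix labels and activations, its inputs, its submatrix of $\Delta$, the vectors $P\alpha_r$, and the Gram matrix of the $P^\perp\alpha_r$. These data lie in a bounded set whose dimension does not depend on $T_1$. For large $T_1$, arbitrarily many blocks thus share their labels and activations, and agree in the other data up to $\delta$.

Among sufficiently many of these blocks, two have a cross Gram matrix of the $P^\perp\alpha_r$ that is symmetric up to $\delta$. Otherwise, a limit of Gram matrices would give an infinite bounded sequence of $k$-tuples in a Hilbert space with no such pair. A weakly convergent subsequence contradicts this.

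Index both blocks by $1,\dots,k$, use primes for the later one, and put
$$
\Gamma_{ij}=e_{ij}\big\langle(m_i-m_i')(m_j-m_j')\big\rangle .
$$

*Step 3: the blocks merge.* Let $z$ be a uniformly chosen row of $(ZP\alpha_j)_{j\le k}$. By (17) and Step 2, the empirical averages of functions in $\mathcal T$ at $(u_j,u'_j)_{j\le k}$ are within $C_k\delta$ of their expectations at $(z+G,z+G')$. Here $(G,G')$ is an *exchangeable* centred Gaussian pair, independent of $z$. It is obtained by averaging the joint Gram matrix of Step 2 with its swapped version. Its difference has covariance $\Gamma+O(\delta)$.

Every exchangeable Gaussian pair satisfies
$$
\mathbb E(\psi(G)-\psi(G'))^2\le\mathbb E\big[\nabla\psi(G)^\top\operatorname{Cov}(G-G')\,\nabla\psi(G)\big].
$$
To see this, reduce to identity covariance and diagonalize the symmetric cross-covariance, with eigenvalues $c_i\in[-1,1]$. Then expand in Hermite polynomials and use $1-\prod_ic_i^{k_i}\le\sum_ik_i(1-c_i)$.

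Apply this inequality, given $z$, to linear combinations of the truncated averaged activations with a common label. Use (17) to return to empirical averages on both sides. Truncation costs $O(\rho^j)$ on the $j$-th line of a block. With $\chi$ the map of the first block, we obtain
$$
\Gamma\preceq\chi[\Gamma]+R,\qquad |R_{ij}|\le C\rho^{i\wedge j}+C_k\delta .
$$
Lemma 6 gives $\Gamma_{jj}\le C\lambda^j+C_k\delta$. Since $\|u_j-u_j'\|_n\le3\Gamma_{jj}^{1/2}+C\delta$, the last lines $s,s'$ of the two blocks satisfy (16). ∎

### C.3 Gaussian windows

For a tangent array $X$, put $\Lambda_{rs}=e_{rs}\langle m_r\dot m_s\rangle$ and $\Gamma_{rs}=e_{rs}\langle\dot m_r\dot m_s\rangle$.

**Proposition 13.** *For every $k\ge1$ and $\delta>0$ there is $T$ such that the following holds w.o.p., for each fixed $t\ge T$. Let an orbit be free on $(t-T,t]$. Let $\|X\|\le1$, with $X=\mathcal AX$ on these lines. Then the empirical law of the $n$ rows of $(u_r,\dot u_r)_{t-k<r\le t}$ is within 2-Wasserstein distance $\delta$ of the centred Gaussian law with covariance*
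$$
\begin{pmatrix}\Sigma&\Lambda\\ \Lambda^\top&\Gamma\end{pmatrix}.
$$

*Proof.* Choose $k'\gg k$ and $\delta'\ll\delta$, and let $I=(t-k',t]$. We shall define a $\beta$-rare family, with $\beta>0$ depending only on $\delta'$ and the architecture. Set $\varepsilon=\min(1,\beta/C_0)$, and take $\ell$ as in Lemma 11 and $T_1$ as in Lemma 12. Every orbit then satisfies (16) for a pair $(s,s')$ among the first $T_1$ lines of $(t-T,t]$. There are boundedly many pairs, so we fix one and use the templates closed at $s'$. By taking $T$ large, the error (15) on $I$ is at most a number $\varepsilon'$ as small as we wish.

*The rare events.* Fix a template. An array on $I$ that is within $\varepsilon'$ of $((\partial_c\tau_r)^\circ)$ in $\|\cdot\|_n$ differs from it by more than $\sqrt{\varepsilon'}$ in at most $k'^2\varepsilon'n$ entries. Choose the positions of these entries and discretize their values. This gives a family $\mathcal D$ of admissible arrays such that the array of any orbit satisfying (15) is entrywise within $\sqrt{\varepsilon'}$ of a member. Its size is at most $e^{o(1)n}$, where $o(1)\to0$ as $\varepsilon'\to0$.

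Let $P_l$ project onto the directions $o_j$ that the template queries with label $l$. With independent copies $W'^{(l)}$, which we may assume to have norm at most $3$, set
$$
\tilde W^{(l)}=W^{(l)}(\mathrm{Id}-P_l)+W'^{(l)}P_l .
$$
These matrices have the law of the weights and are independent of $Z$. Let $\mathcal V$ be spanned by the columns of $Z$, the vectors $W'^{(l)}o_j$, and the vectors $(\partial_b\partial_c\tau_r)^\circ$ with $b,c,r\in I$. It contains the range of every $W^{(l)}-\tilde W^{(l)}$.

For $D\in\mathcal D$, apply to these spanning vectors all words of length at most $2k'$ in the $W^{(l)}$ and the $D_{rc}$. This takes a fixed number of further queries, which extend $Z$ to a standard Gaussian matrix $Z^D$. Let $\mathcal B$ be the event that, for some $D\in\mathcal D$, one of the following occurs:

- Lemma 8 i) fails for $(\tilde W,D)$;
- the empirical law of the rows of $Z^D$ is more than $\delta'$ from the standard Gaussian law, in 2-Wasserstein distance.

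The first event is independent of $Z$. The distance in the second is an $n^{-1/2}$-Lipschitz function of $Z^D$ whose mean tends to zero. Its probability is therefore at most $e^{-n\delta'^2/8}$ for large $n$, whatever the fixed number of columns. Its conditional probability given $Z$ is the same function for all templates and all $D$. For small $\varepsilon'$ the union over $\mathcal D$ costs at most half of each exponent, so the family is $\beta$-rare as announced.

*Conclusion.* Take the template given by Lemma 11, and $D\in\mathcal D$ close to the array of the orbit. For $r\in I$ we have $\dot u_r=W_r\dot m_r$ and
$$
\dot m_r=\sum_{c\in I,\,c<r}D_{rc}W_c\dot m_c+b_r+E_r,\qquad b_r\in\mathcal V,\qquad \|E_r\|_n\le C\rho^{r-t+k'}+C_{k'}\sqrt{\varepsilon'} .
$$
Define $\mu_r=\sum_cD_{rc}\tilde W_c\mu_c+E_r$. By Lemma 8 i),
$$
\|\mu_r\|_n\le C\lambda^{r-t+k'}+C_{k'}\sqrt{\varepsilon'},
$$
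which is small on the last $k$ lines. Moreover,
$$
\dot m_r-\mu_r=\sum_cD_{rc}\big(W_c(\dot m_c-\mu_c)+(W_c-\tilde W_c)\mu_c\big)+b_r .
$$
By induction, $\dot m_r-\mu_r$ is a linear combination of words of length at most $2k'-2$ applied to $\mathcal V$. All of these have been queried with every label. Hence $W_r(\dot m_r-\mu_r)=Z^D\dot\alpha_r$, with the inner products given by Lemma 1.

On the last $k$ lines, $(u_r,\dot u_r)$ is thus as close as we wish in $\|\cdot\|_n$ to $(Z^D\alpha_r,Z^D\dot\alpha_r)$. The Gram matrix of the bounded vectors $\alpha_r,\dot\alpha_r$ is as close as we wish to the stated covariance. Since the rows of $Z^D$ are within $\delta'$ of standard Gaussian, the result follows. ∎

## Appendix D. Proof of Theorem 4

Fix $k$ and $\delta$, and take $T$ from Proposition 13.

For $t\le T$, apply Lemma 1 to the queries $y_r$, with the noise as auxiliary variable. Then $h_r=Z\alpha_r+\sigma\xi_r$. This represents $(h_r)$ as the image of the standard Gaussian matrix $(Z,\xi_1,\dots,\xi_T)$ under bounded coefficients with Gram matrix $\hat Q$. The empirical law of the rows of that matrix converges in 2-Wasserstein distance, which gives the claim.

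For $t>T$, take the orbit that equals the network up to line $t-T$ and is free afterwards. By (14) in case (I), $\langle f_t(h)\rangle-\langle\overline{f_t}\rangle$ is $O(C_T/\sqrt n)$ in $L^2$. Applied to products of activations, the same bound shows that $\hat Q-\Sigma-\Delta\to0$ on the last $k$ lines. Proposition 13 with $X=0$, together with fading memory, gives w.o.p.
$$
|\langle\overline{f_t}\rangle-\mathbb E_{\Sigma+\Delta}f_t|\le C(\delta+\rho^k).
$$
The limit superior in Theorem 4 is therefore at most $C(\delta+\rho^k)$. Let $k\to\infty$ and $\delta\to0$. ∎

## Appendix E. Proof of Theorem 5

Constants may now depend on $(L_0,\lambda_0)$. Fix $t$, and put $t_*=\max(0,t-\lfloor\log^2n\rfloor)$.

**Proposition 14.** *There are $L$ and $\lambda_1<1$ such that, w.o.p., every orbit that starts at some $t_0\in(t_*,t]$ is $(L,\lambda_1)$-contracting on $[t_0,t]$.*

*Proof.* *Step 1: bounded tangents are small near the diagonal.* Work in the setting of Proposition 13, at any terminal line. Let $k\to\infty$, and let $\delta\to0$ sufficiently fast. We write $\approx$ for equality up to an error that tends to zero, uniformly over orbits and tangents, at any bounded distance from the terminal line. By fading memory, empirical averages may be replaced in this sense by Gaussian expectations. This includes averages that are quadratic in $\dot u$, since the approximation is in 2-Wasserstein distance.

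First, (7) gives $\Sigma+\Delta\approx\Psi(\Sigma+\Delta)$. Hence $\Sigma+\Delta\approx Q$, by Assumption S.

Next, put $\dot Q=\dot\Delta+\Lambda+\Lambda^\top$. Under the Gaussian law, integration by parts gives
$$
\mathbb E[\psi(u)\dot f]=\frac12\sum_{a,b}\dot Q_{ab}\,\mathbb E\big[\psi\,\overline{\partial_a\partial_bf}\big]+\sum_{a,b}\Lambda_{ab}\,\mathbb E\big[\partial_a\psi\,\overline{\partial_bf}\big].\tag{18}
$$
The linearized equations say that $\dot Q_{rs}=e_{rs}\langle\dot f\rangle$ for $f=\tau_r\tau_s$. So (18) with $\psi=1$ yields $\dot Q\approx\Psi'(Q)\dot Q$. Since $Q\succeq\sigma^2\mathrm{Id}$, we may apply Assumption S to $Q+\eta\dot Q$ and let $\eta\to0$. This shows that $\dot Q\approx0$.

Now (18) with $\psi=\overline{\tau_r}$ and $f=\tau_s$ gives $\Lambda\approx\chi[\Lambda]$. By (9), $\Lambda\approx0$, and hence $\dot\Delta\approx0$.

The Gaussian vectors $u$ and $\dot u$ are thus asymptotically independent, so $\Gamma\approx\chi[\Gamma]$. By (9) again, $\Gamma\approx0$, and $\|\dot u_r\|_n\le3\Gamma_{rr}^{1/2}\approx0$.

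*Step 2: bounded sources have bounded responses.* Let $X=\mathcal AX+R$ on $[t_0,t]$. By (11), (8) and Lemma 6,
$$
|\dot\Delta_{rs}|\le C\|R\|+C\lambda^{|r-s|}\|X\|.
$$
Fix $j_0$ so that the last term is at most $\frac12\|X\|$ when $|r-s|>j_0$. By Step 1, we can then fix $k,\delta,T$ so that a tangent as in Proposition 13, with terminal line $r$, has $\|\dot u_r\|_n\le1/2$ and $|\dot\Delta_{r-j,r}|\le1/2$ for $j\le j_0$. W.o.p. this holds for all of the at most $\log^2n$ relevant values of $r$.

If $r\ge t_0+T$, subtract from $X$, on lines up to $r$, its response to the sources in $(r-T,r]$. That response has norm at most $C_T\|R\|$, and the difference solves the homogeneous equations on $(r-T,r]$. The entries just listed are therefore at most $\frac12\|X\|+C_T\|R\|$. If $r<t_0+T$, then $|X_r|\le C_T\|R\|$ directly. Altogether $\|X\|\le\frac12\|X\|+C\|R\|$, that is, $\|(\mathrm{Id}-\mathcal A)^{-1}\|\le C$.

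*Step 3: exponential decay.* By (11), multiplying each block $\mathcal A_{rb}$ by $e^{\eta(r-b)}$ changes $\mathcal A$ by $O(\eta)$ in norm. For small $\eta$ the inverse remains bounded. So the Green function is at most $Ce^{-\eta(r-b)}$. ∎

We now prove (5). Let $\Omega$ be the event on which Proposition 14 holds and Lemma 9, case (II), holds for all $a\in(t_*,t]$. It has overwhelming probability, so bounded quantities may be ignored outside it.

*Removing the noise and the past.* By (14), $\langle f_t(h)\rangle$ is within $C/\sqrt n$ in $L^2$ of $\langle\overline{f_t}\rangle$, for the orbit that equals the network up to $t_*$ and is free afterwards. Replace its past by $\theta h_a$, $a\le t_*$, and move $\theta$ from $1$ to $0$. By (10) and contraction, on $\Omega$ this changes $\langle\overline{f_t}\rangle$ by at most
$$
C\sum_{a\le t_*}\lambda^{t-a}\|h_a\|_n,
$$
which is $o(1/n)$ in $L^2$. From now on the past is fixed at zero, so the orbit is a function of the weights alone. All sums run over lines in $(t_*,t]$.

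*Variance.* A variation of $(W^{(1)},\dots,W^{(B)},U/\sqrt n)$ with unit Frobenius norm produces a source with $\|R\|\le C$. On $\Omega$, the gradients of $\langle\overline{f_t}\rangle$, $\Sigma_{rs}$ and $\Delta_{rs}$ are therefore bounded. Outside $\Omega$ they are at most $(C+C\max_l\|W^{(l)}\|)^{1+\log^2n}$. This has fourth moment $e^{O(\log^2n)}$, so it contributes negligibly. By the Gaussian Poincaré inequality, all these quantities have variance at most $C/n$.

*Mean.* Let $\psi$ be a smooth function of the row $u_{\cdot,i}$. Gaussian integration by parts in the $i$-th rows of $W_r$ and $U$ gives
$$
\mathbb E[u_{r,i}\psi]=\sum_{a\le s}\mathbb E\big[\Sigma_{ra}(J_{sa})_{ii}\,\partial_s\psi\big]+\frac1n\sum_ae_{ra}\,\mathbb E\Big[\psi\,\Big(\Big(\frac{\partial m_r}{\partial\omega_a}\Big)^{\!\top}m_a\Big)_i\Big].
$$
We have $J_{ss}=\mathrm{Id}$, and $(g_{aa},g_{sa})=0$ for $a<s$. Thus Lemma 9 gives $\|\operatorname{diag}J_{sa}\|_n\le C\lambda^{s-a}/\sqrt n$ on $\Omega$ for $a<s$. Average over $i$, and use Lemma 10 and the variance bound. The complement of $\Omega$ is negligible as before. We get
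$$
\Big|\mathbb E\langle u_r\psi\rangle-\sum_s\mathbb E[\Sigma_{rs}]\,\mathbb E\langle\partial_s\psi\rangle\Big|\le\frac C{\sqrt n}\Big(\|\psi\|_\infty+\sum_s\|\partial_s\psi\|_\infty\Big).
$$

Let $G'$ have independent rows with law $\mathcal N(0,\mathbb E\Sigma)$. Suppose that the first and second derivatives of $\varphi$ have uniform norms with bounded sum. Differentiate $\mathbb E\langle\varphi(\sqrt\theta\,u+\sqrt{1-\theta}\,G')\rangle$ in $\theta$, and apply the last display to each $\partial_r\varphi$. Integrating over $\theta\in(0,1)$ gives
$$
\mathbb E\langle\varphi(u)\rangle=\mathbb E_{\mathbb E\Sigma}\,\varphi+O(n^{-1/2}).
$$

Take for $\varphi$ the Gaussian average of $f_t$, or of $\tau_r\tau_s$, with covariance $\mathbb E\Delta$. Replacing $\Delta$ by $\mathbb E\Delta$ costs $O(n^{-1/2})$. Let $Q'$ equal $\mathbb E(\Sigma+\Delta)$ on $(t_*,t]^2$ and zero elsewhere. We have shown that
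$$
\mathbb E\langle\overline{f_t}\rangle=\mathbb E_{Q'}f_t+O(n^{-1/2}),\qquad Q'=\Psi(Q')+O(n^{-1/2})\ \text{ on }(t_*,t]^2 .
$$
Assumption S gives $|Q'_{rs}-Q_{rs}|\le Cn^{-1/2}+C\lambda^{r\wedge s-t_*}\mathbf 1_{t_*>0}$. By fading memory, $\mathbb E_{Q'}f_t=\mathbb E_Qf_t+O(n^{-1/2})$. This proves (5).

*The output.* Given everything except $w$, the vector $F$ is $\mathcal N(0,\hat K)$, with $\hat K_{rs}=\langle y_ry_s\rangle$. Products of activations less than $p$ lines apart are observables, so (5) gives $\mathbb E\|\hat K-K_S\|_F^2\le C/n$. In particular, $\|\operatorname{Cov}F-K_S\|_F\le C/\sqrt n$, and $\operatorname{Cov}F\succeq\frac\kappa2\mathrm{Id}$ for large $n$. Lemma 2 gives the first bound in (6). The second follows because non-degenerate Gaussian laws are locally Lipschitz in their covariance, in total variation. Small values of $n$ are covered by increasing $C$. ∎

## Appendix F. Proof of Theorem 3

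Assumption A holds after increasing $A$. We verify Assumption S. Let $\varepsilon$ and $\varepsilon'$ be its first and second maximum. Write $q_t=Q_{tt}$, $q'_t=Q'_{tt}$ and $\kappa_0=A^2/(\sigma^2+A^2)<1$. The entries of $Q'-Q$ on $(t_0,t]^2$ are at most $\varepsilon+2A^2$, so we may assume $\varepsilon\le\sigma^2/2$. Then $q_s,q_s'\in[\sigma^2/2,C]$ for $s>t_0$.

*Diagonal entries.* By the hypothesis on $V$, the map $q\mapsto\sigma^2+|x|^2+V(q)$ is $\kappa_0$-Lipschitz in logarithmic coordinates. The error on line $t_0+1$ is at most $\varepsilon+C\varepsilon'$. Hence
$$
|q'_s-q_s|\le C(\varepsilon+\kappa_0^{\,s-t_0}\varepsilon').
$$

*Off-diagonal entries.* Let $a_{t,j}$ be the coefficients of $z\mapsto\phi(\sqrt{q_t}z)$ in the orthonormal Hermite basis, and let $c_{rs}=Q_{rs}/\sqrt{q_rq_s}$. For $r\ne s$,
$$
Q_{r+1,s+1}=x_{r+1}\cdot x_{s+1}+\sum_ja_{r,j}a_{s,j}\,c_{rs}^{\,j}.
$$
Define
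$$
\delta_1=\sigma^2,\qquad \varrho_t=1-\delta_t/q_t,\qquad \delta_{t+1}=\sigma^2+\sum_ja_{t,j}^2(1-\varrho_t^{\,j}).
$$
Then $q_1\varrho_1=|x_1|^2+\phi(0)^2$ and $q_{t+1}\varrho_{t+1}=|x_{t+1}|^2+\sum_ja_{t,j}^2\varrho_t^{\,j}$. So $\varrho_t\in[0,1)$ and $\delta_t\in[\sigma^2,\sigma^2+A^2]$. Induction and Cauchy–Schwarz give $|c_{rs}|\le\sqrt{\varrho_r\varrho_s}$ for $r\ne s$.

For any $c'\in[-1,1]$ we have $|c'^j-c_{rs}^{\,j}|\le|c'-c_{rs}|\sum_{i<j}|c_{rs}|^i$. Moreover,
$$
\sum_ja_{t,j}^2\sum_{i<j}\varrho_t^{\,i}=\frac{q_t(\delta_{t+1}-\sigma^2)}{\delta_t}\le\kappa_0\,\frac{q_t\delta_{t+1}}{\delta_t}.
$$
Compare $\Psi(Q')$ with $\Psi(Q)$ by first changing the two variances and then the correlation. By Cauchy–Schwarz, for distinct $r,s>t_0$,
$$
\frac{|Q'_{r+1,s+1}-Q_{r+1,s+1}|}{\sqrt{\delta_{r+1}\delta_{s+1}}}\le\kappa_0\,\frac{|Q'_{rs}-Q_{rs}|}{\sqrt{\delta_r\delta_s}}+C\big(\varepsilon+|q'_r-q_r|+|q'_s-q_s|\big).
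$$
Entries with $r\wedge s=t_0+1$ have error at most $C(\varepsilon+\varepsilon')$, since $\Psi$ is Lipschitz. Iterating proves Assumption S.

*Non-degeneracy.* Since $Q\succeq\sigma^2\mathrm{Id}$, a process $H\sim\mathcal N(0,Q)$ is the sum of white noise of variance $\sigma^2$ and an independent Gaussian process with bounded variances. Given the latter, the variables $\phi(H_s)$ are independent, and their expected conditional variances are bounded below. Hence $K_S\succeq\kappa\,\mathrm{Id}$ for some $\kappa>0$ independent of $t$. Theorem 5 now gives both upper bounds.

*Lower bound.* Given the weights and the noise before line $t-1$, the entries of $\phi(h_{t-1})^2$ are independent. With probability bounded below, at least half of the conditional means of $h_{t-1}$ lie in a fixed bounded interval. The function $z\mapsto\operatorname{Var}\phi(z+\sigma N)^2$ is continuous and positive, so $\operatorname{Var}\langle y_t^2\rangle\ge1/(Cn)$. The second part of Lemma 2, applied to the coordinate $F_t$, completes the proof. ∎
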